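# An Elementary Proof of Convergence for the Skewed Robbins-Monro-Joseph Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Tian and Wu (2015) introduced a skewed Robbins-Monro-Joseph procedure for estimating a quantile from binary data and proved that it converges in probability. Their proof relies on a convergence theorem and two further arguments of Joseph (2004). We give a short, self-contained proof that uses calculus and expectations, and no martingale theorem. It requires only that the response curve be nondecreasing and cross the target probability strictly, and that the initial error have a finite mean. These conditions hold throughout the original setting. The slope parameter of the procedure may be any positive number.

*Key words and phrases:* Binary response, Consistency, Lyapunov function, Sensitivity testing, Stochastic approximation.

## 1. Introduction

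In a sensitivity experiment, each specimen receives a stimulus $x$ and responds with probability $F(x)$. The experimenter seeks the level $\zeta_p$ at which this probability equals a given $p\in(0,1)$. The recursion of Robbins and Monro (1951) approaches $\zeta_p$ by lowering the stimulus after a response and raising it otherwise. Joseph (2004) tailored its constants to binary data; see Christensen and Novik (2026) for a recent study of his version in the testing of explosives. Wu and Tian (2014) found that this version can recover very slowly from a poor start when $p$ is extreme. Wang, Tian and Wu (2015), abbreviated below as WTW, therefore derived a skewed procedure from an asymmetric loss. Their Theorem 3.1 states that it converges in probability.

We give a simpler proof of that theorem, based on two observations. First, the reciprocal of the procedure's working variance has convergent increments, which determines the asymptotic step size at once. Second, a single Taylor inequality, applied to a smoothed indicator function and to its integral, shows directly that the probability of a large error tends to zero.

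Section 2 recalls the procedure and the existing proof. The new argument occupies Section 3 and the appendix. Section 4 compares it with earlier arguments, and Section 5 contains some final remarks.

## 2. The skewed procedure and the existing proof

Let $\Theta$ denote the target quantile, which may be fixed or have a prior distribution. Write $y_n\in\{0,1\}$ for the response at level $x_n$, and put $z_n=x_n-\Theta$. The errors satisfy

$$z_{n+1}=z_n-a_n(y_n-b_n),\qquad P(y_n=1\mid z_n)=M(z_n), \tag{2.1}$$

where $a_n$ and $b_n$ are constants. We assume that

$$E|z_1|<\infty,\quad M \text{ is nondecreasing},\quad M(-\epsilon)<p<M(\epsilon)\ \text{ for all }\epsilon>0. \tag{2.2}$$

Let $W$ be a standard normal variable, with distribution function $\Phi$ and density $\phi$, and put $q=\Phi^{-1}(p)$. The procedure has four positive parameters $\lambda_1,\lambda_2,\gamma$ and $\tau_1$. Its loss function is $L(z)=\lambda_1z^2$ for $z\le0$ and $L(z)=\lambda_2z^2$ for $z>0$. Given $\tau_n>0$, let $v_n$ minimize $E\{L(v+\tau_nW)\}$ over $v$, and put

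$$u_n=\frac{q+\gamma v_n}{\sqrt{1+\gamma^2\tau_n^2}},\qquad p_n=\Phi(u_n),\qquad c_n=\frac{\gamma\,\phi(u_n)}{\sqrt{1+\gamma^2\tau_n^2}}. \tag{2.3}$$

The constants are then generated by

$$a_n=\frac{c_n\tau_n^2}{p_n(1-p_n)},\qquad b_n=p_n-\frac{v_n-v_{n+1}}{a_n}, \tag{2.4}$$

$$\tau_{n+1}^2=\tau_n^2-2a_nc_n\tau_n^2+a_n^2p_n(1-p_n). \tag{2.5}$$

These are equations (3.9), (3.10) and (3.4) of WTW with their normal approximation (3.12) substituted. Their equation (3.8) is the first-order condition for $v_{n+1}$. The approximation serves only to define the constants. We do not assume that $z_n$ is normal, or that $v_n$ and $\tau_n^2$ are its true mean and variance.

In WTW, the error $z_1$ has finite variance, $M$ is a distribution function with $M(0)=p$, and $\gamma=M'(0)/\phi(q)$. The slope $M'(0)$ must be positive, since otherwise $a_n=0$ and $b_n$ is undefined. Hence (2.2) holds in their setting.

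WTW deduce convergence from a theorem of Joseph (2004), whose conditions are

$$\sum_n a_n=\infty,\qquad \sum_n a_n^2<\infty,\qquad \sum_{n\ge2}a_n|b_n-p|\sum_{j<n}a_j<\infty. \tag{2.6}$$

They obtain $\tau_n\to0$ from the proof of Joseph's Proposition 1. They then adapt the proof of his Proposition 2, which involves the Fisher information of the probit model, to bound $\tau_n^2$ and $a_n$ above and below by multiples of $1/n$. Finally, an expansion of $b_n$ gives $a_n|b_n-p|=O(n^{-3/2})$. None of these results is used below.

## 3. The new proof

We first check that the recursion is well defined. The proportionality of $v_n$ and $\tau_n$ was noted by WTW.

**Proposition 3.1.** *For all $n$ we have $\tau_n>0$, $a_n>0$ and $v_n=m\tau_n$, where $m$ does not depend on $n$.*

*Proof.* The function $v\mapsto E\{L(v+W)\}$ is strictly convex and tends to infinity with $|v|$, so it has a unique minimizer $m$. Since $L(\tau z)=\tau^2L(z)$ for $\tau>0$, we have $v_n=m\tau_n$ whenever $\tau_n>0$.

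Suppose that $\tau_n>0$, so that $a_n>0$. Take $Z\sim N(v_n,\tau_n^2)$ independent of $W$, and let $Y$ be the indicator of $\{W-\gamma Z\le q\}$. Then $E(Y)=p_n$. Differentiating this identity with respect to the mean of $Z$ gives $E\{(Z-v_n)Y\}/\tau_n^2=c_n$. Thus the right side of (2.5) equals $\mathrm{var}(Z-a_nY)$. This is positive because $Z$ is continuous and $Y$ is binary. The result follows by induction. ∎

Two limits are all that we need to know about the constants.

**Proposition 3.2.** *As $n\to\infty$, $na_n\to1/\{\gamma\phi(q)\}$ and $b_n\to p$.*

*Proof.* Since $v_n=m\tau_n$, (2.3) shows that $c_n^2/\{p_n(1-p_n)\}=J(\tau_n)$ for a fixed function $J$ that is continuous and positive on $[0,\infty)$. By (2.4) and (2.5),

$$\tau_n^2-\tau_{n+1}^2=a_nc_n\tau_n^2=J(\tau_n)\tau_n^4. \tag{3.1}$$

Hence $\tau_n$ decreases to a limit $\tau$ with $J(\tau)\tau^4=0$, that is, to zero. Consequently $p_n\to p$ and $c_n\to\gamma\phi(q)$. Next, (3.1) gives

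$$\frac1{\tau_{n+1}^2}-\frac1{\tau_n^2}=\frac{J(\tau_n)}{1-J(\tau_n)\tau_n^2}\to J(0),$$

and averaging these increments yields $n\tau_n^2\to1/J(0)$. Using (3.1) again,

$$na_n=\frac{J(\tau_n)\,n\tau_n^2}{c_n}\to\frac1{\gamma\phi(q)},\qquad |b_n-p_n|=\frac{|m|c_n\tau_n^2}{\tau_n+\tau_{n+1}}\le|m|c_n\tau_n\to0.\qquad ∎$$

These limits lead to the following result, which contains Theorem 3.1 of WTW.

**Theorem 3.1.** *Assume (2.2). For any positive $\lambda_1,\lambda_2,\gamma$ and $\tau_1$, the procedure defined by (2.1) and (2.3)–(2.5) satisfies $z_n\to0$ in probability.*

The appendix completes the proof.

## 4. Comparisons with earlier proofs

The first saving is in the treatment of the constants. Proposition 3.2 uses nothing about $J$ except continuity and positivity. It needs no estimates of the Fisher information and no separate upper and lower bounds. Passing to reciprocals is a standard device for slowly converging iterations; see de Bruijn (1958, Chapter 8).

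The second saving is that no rate is needed for $b_n\to p$. If one follows $E(z_n^2)$, as Robbins and Monro (1951) did, the bias contributes a term $2a_n(b_n-p)E(z_n)$ of unknown sign. The last condition in (2.6) makes such terms summable. Our test functions vanish near the target, and away from the target the drift eventually has the correct sign. Thus there is no bias term to estimate.

Given Proposition 3.2, one could instead finish by the methods of Blum (1954a), Dvoretzky (1956) or Robbins and Siegmund (1971). Lemma A1 below is of this classical type, and we claim no novelty for its statement. Those methods, however, bring in the theory of almost sure convergence. This is true even of the proof of Dvoretzky's theorem by Derman and Sacks (1959), which Vajjha et al. (2022) regarded as the shortest: it combines a convergence theorem for martingale series with the Borel-Cantelli lemma and a lemma on real sequences. The appendix only sums two numerical inequalities.

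Taylor expansion of a smooth Lyapunov function goes back to Blum (1954b), and functions that vanish near the root appear in Robbins and Siegmund (1971). What shortens the argument here is the choice of two such functions, $f$ and $g$, with $|f'|=g$. The inequality for $f$ makes $E\{g(z_n)\}$ small along a subsequence, and the same inequality for $g$ keeps it small afterwards.

## 5. Conclusions and further remarks

Under (2.2), convergence of the skewed procedure follows from the two limits in Proposition 3.2. Neither limit depends on $\lambda_1$ or $\lambda_2$. Since Theorem 3.1 allows any $\gamma>0$, a wrong guess of the slope does not destroy consistency. With the choice $\gamma=M'(0)/\phi(q)$ we get $a_n\sim1/\{nM'(0)\}$, the classical optimal Robbins-Monro step size.

The conclusion can also be strengthened if $P(y_n=1\mid z_1,\ldots,z_n)=M(z_n)$, as is the case when each trial uses an independent specimen. Conditioning on the past in (A.2) below shows that $g(z_n)+K\sum_{j\ge n}a_j^2$, $n\ge N$, is a nonnegative supermartingale. Every such process converges almost surely, and here the limit is zero because the expectations tend to zero. Hence $|z_n|<2\epsilon$ eventually with probability one, and so $z_n\to0$ almost surely. This remark is not used in proving Theorem 3.1.

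## Appendix

By Propositions 3.1 and 3.2, the constants of the procedure satisfy the hypotheses of the following lemma, which therefore proves Theorem 3.1.

**Lemma A1.** *Suppose that (2.1) and (2.2) hold, with $a_n>0$, $\sum a_n=\infty$, $\sum a_n^2<\infty$ and $b_n\to p$. Then $z_n\to0$ in probability.*

*Proof.* Fix $\epsilon>0$. Choose $\delta>0$ and $N$ such that

$$M(-\epsilon)+\delta\le b_n\le M(\epsilon)-\delta\qquad(n\ge N). \tag{A.1}$$

In particular, $|y_n-b_n|\le1$ for $n\ge N$. Let $g$ be a smooth even function that is nondecreasing on $[0,\infty)$, equals $0$ on $[0,\epsilon]$ and equals $1$ on $[2\epsilon,\infty)$. Put

$$f(z)=\int_0^{|z|}g(t)\,dt.$$

Then $f$ is smooth and nonnegative, $|f'|=g$, and both $|f''|$ and $|g''|$ are bounded by some constant $K$.

Let $h$ be either $f$ or $g$, and let $n\ge N$. Taylor's formula gives

$$h(z_{n+1})\le h(z_n)-a_nh'(z_n)(y_n-b_n)+Ka_n^2. \tag{A.2}$$

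All terms are integrable, because $h'$ is bounded and $E|z_n|<\infty$. The derivative $h'$ vanishes on $[-\epsilon,\epsilon]$, is nonnegative to the right of this interval and is nonpositive to its left. By (A.1) and the monotonicity of $M$, it follows that $h'(z)\{M(z)-b_n\}\ge\delta|h'(z)|$ for every $z$. Taking expectations in (A.2), with $E(y_n\mid z_n)=M(z_n)$, we obtain

$$E\{h(z_{n+1})\}\le E\{h(z_n)\}-\delta a_nE|h'(z_n)|+Ka_n^2. \tag{A.3}$$

Write $r_n=E\{g(z_n)\}$. Summing (A.3) with $h=f$ gives

$$\delta\sum_{n\ge N}a_nr_n\le E\{f(z_N)\}+K\sum_{n\ge N}a_n^2<\infty,$$

so $\liminf r_n=0$, since $\sum a_n=\infty$. Summing (A.3) with $h=g$ gives

$$\limsup_{n\to\infty}r_n\le r_k+K\sum_{j\ge k}a_j^2\qquad(k\ge N).$$

Letting $k\to\infty$ along a subsequence on which $r_k\to0$, we conclude that $r_n\to0$. Since $P(|z_n|\ge2\epsilon)\le r_n$ and $\epsilon$ is arbitrary, $z_n\to0$ in probability. ∎
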